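# WHEN THE AVERAGE IS HARD TO BEAT: APPROXIMATING THE MEDIAN MARGINAL CONTRIBUTION IN TREE ENSEMBLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mean and variance of a player's marginal contributions can be computed exactly for tree ensembles of fixed depth, while their exact quantiles are #P-hard. We ask how well the median can be approximated. The Shapley value always lies within one standard deviation $\sigma$ of the median, and we classify the cost of improving this guarantee at every depth. Up to depth three, a polynomial-time algorithm attains error $(1-c)\sigma$ for a small absolute constant $c>0$. From depth four, error $(1-\epsilon)\sigma$ is NP-hard for every fixed $\epsilon>0$. From depth six, it is #P-hard. The last threshold is sharp unless the polynomial hierarchy collapses, because a randomized algorithm with an NP oracle attains $(1-c)\sigma$ through depth five. These worst-case results measure error in the median's value; approximating its rank is easy by sampling. Unless P = NP, the Shapley value and variance therefore already give the best efficient guarantee on the median, as a constant multiple of $\sigma$, at depth four.

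## 1 INTRODUCTION

Shapley values explain a prediction by averaging the effect of each feature over contexts (Shapley, 1953; Lundberg et al., 2020). For a game $f:2^{[d]}\to\mathbb R$ and a player $i$, write

$$\Delta_i f(S)=f(S\cup\{i\})-f(S),$$

where $S$ is the set preceding $i$ in a uniformly random ordering. The mean of this random variable is the *Shapley value* $\phi_i$, and its variance is the *Shapley variance* $\sigma_i^2$ (Kargin, 2005).

In *Better than just average*, Anonymous (2026) computes $\sigma_i^2$ exactly for tree ensembles and suggests the median as a more robust summary. Theorem G.3 of that paper shows that exact quantiles are #P-hard. Its reduction uses depth-two trees, and **the hardness at that depth disappears under approximation** (Proposition 2.1). This leaves open whether the median can be located accurately.

Let $m_i$ be the smallest median of $\Delta_i f$. The classical mean–median inequality (Hotelling & Solomons, 1932) gives

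$$|m_i-\phi_i|\le\sigma_i. \tag{1}$$

So no hardness result can extend to error $\sigma_i$. We show that **hardness extends to every smaller constant multiple of $\sigma_i$ once the trees have depth four**.

### 1.1 Our Contributions

**Theorem 1.1 (Depth Trichotomy).** *There is an absolute constant $c>0$ such that the following hold for estimating $m_i$ from a tree-ensemble game of fixed depth $h$ with rational leaves.*

1. *If $h\le3$, a deterministic polynomial-time algorithm attains error $(1-c)\sigma_i$.*
2. *If $h\in\{4,5\}$, error $(1-\epsilon)\sigma_i$ is NP-hard for every fixed $\epsilon>0$. A randomized polynomial-time algorithm with an NP oracle attains error $(1-c)\sigma_i$ with probability at least $2/3$.*
3. *If $h\ge6$, error $(1-\epsilon)\sigma_i$ is #P-hard under polynomial-time Turing reductions for every fixed $\epsilon>0$.*

*The hardness results hold even if closeness to any median is accepted.*

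By Toda's theorem (Toda, 1991), part 3 cannot extend to depth five unless the polynomial hierarchy collapses. We also show that depth three admits no approximation scheme unless P = NP. For every other rational quantile, improving the mean–variance guarantee is #P-hard at some constant depth.

Table 1: Complexity of additive approximation to the median.

| Depth | Attainable error | Hard error |
|---|---|---|
| 2 | $\epsilon\sigma_i$ | exact quantiles (Anonymous, 2026) |
| 3 | $(1-c)\sigma_i$ | $(1-2/\pi-\epsilon)\sigma_i$ is NP-hard |
| 4, 5 | $\sigma_i$, or $(1-c)\sigma_i$ with an NP oracle | $(1-\epsilon)\sigma_i$ is NP-hard |
| $\ge6$ | $\sigma_i$ | $(1-\epsilon)\sigma_i$ is #P-hard |

### 1.2 Related Work

The closest result is the exact hardness theorem of Anonymous (2026). Other complexity results concern the mean. Van den Broeck et al. (2022) study which models have tractable Shapley values, and Uribarri & Matakos (2026) determine their exact query cost, to leading order, at each interaction order. For low-degree polynomials of uniform bits, De & Servedio (2014) deterministically approximate the distribution function. Like sampling, this controls the rank of an estimate but not its distance from the median.

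Our NP-hardness proofs build on hardness of quadratic programming. The long-code form in Appendix A.1, and the use of averages of bits as real variables, follow Arora et al. (2005). The constant $2/\pi$ comes from Briët et al. (2017).

Our algorithms use the structure theorem of Kindler & Safra (2002) and the Grothendieck rounding of Alon & Naor (2006). The moment estimate in Appendix B.3 is of the kind proved by Latała (1999). Banakh & Michno (2026) also transfer Fourier arguments from biased measures to the Shapley distribution.

## 2 PRELIMINARIES

Let $n=d-1$, encode a context by signs in $\{\pm1\}^n$, and write $g=\Delta_i f$. We identify functions on the cube with their multilinear extensions. Under $\mu_r$, the signs are independent with mean $r$. The Shapley distribution $\mu$ is the average of $\mu_r$ over uniform $r\in[-1,1]$ (Owen, 1972).

A depth-$h$ ensemble gives a polynomial $g$ of degree at most $h-1$. For fixed $h$, its coefficients, mean and variance are computable in polynomial time. Conversely, any $g$ of degree $h-1$ is the marginal contribution of $f(S)=\mathbf 1[i\in S]\,g(S\setminus\{i\})$, which needs one depth-$h$ tree per monomial. We therefore work with $g$ and drop the index $i$.

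A *$\tau$-quantile* is a number $x$ with $\Pr(g\le x)\ge\tau$ and $\Pr(g\ge x)\ge1-\tau$.

**Proposition 2.1 (Depth Two; proof in Appendix B.1).** *At depth two, the smallest $\tau$-quantile can be found within $\epsilon\sigma$ for any rational $\tau\in(0,1]$, in time polynomial in the input size and $1/\epsilon$.*

## 3 LIMITS OF APPROXIMATING THE MEDIAN

Our instances are small perturbations of one player's sign $z$. This sign is $\pm1$ with equal probability, so $\sigma$ is close to one. A rare event can then move the median across the whole gap while barely changing the variance.

### 3.1 Depths Three and Four

**Theorem 3.1 (NP-Hardness; proof in Appendix A.1).** *Fix $\epsilon>0$. It is NP-hard to find a point within $(1-\epsilon)\sigma$ of a median at depth four, or within $(1-2/\pi-\epsilon)\sigma$ of a median at depth three.*

### 3.2 Depth Six

At depth six we can keep the interval $(-1,1)$ empty while moving a prescribed set of coalitions across it. The median then compares two exact counts.

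**Theorem 3.2 (#P-Hardness; proof in Appendix A.2).** *Fix $\epsilon>0$ and a rational $\tau\in(0,1)$ with denominator $D$. At depth $D+4$, finding a point within*

$$(1-\epsilon)\,\frac{\sigma}{2\sqrt{\tau(1-\tau)}}$$

*of a $\tau$-quantile is #P-hard under polynomial-time Turing reductions.*

The median is the case $D=2$. The constant is optimal for every $\tau$. Cantelli's inequality places each $\tau$-quantile in

$$\Big[\phi-\sigma\sqrt{(1-\tau)/\tau},\ \ \phi+\sigma\sqrt{\tau/(1-\tau)}\Big],$$

an interval of half-length $\sigma/(2\sqrt{\tau(1-\tau)})$.

**Rank tolerance.** With constant probability, the median of $O(\gamma^{-2})$ samples is a $\tau$-quantile for some $|\tau-1/2|\le\gamma$. Polynomial dependence on $1/\gamma$ is necessary even if a large error in value is also allowed.

**Corollary 3.3 (proof in Appendix A.2).** *Fix $\epsilon>0$ and assume the randomized exponential time hypothesis. At depth six, no algorithm with running time $\mathrm{poly}(\text{input size})\cdot\gamma^{-o(1)}$ finds a point within $(1-\epsilon)\sigma$ of such a quantile.*

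## 4 BEATING THE AVERAGE

### 4.1 Reducing to a Sign

Call $g$ *$\eta$-extreme* if $\mathbb E_\mu g=0$, $\mathbb E_\mu g^2\le1$, and its smallest median $m$ satisfies $|m|\ge1-\eta$. To improve on (1), it suffices to find $s=\operatorname{sign}(m)$ on such inputs for one constant $\eta>0$ (Appendix B.1).

Below, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in $n$ and $g$. For a multilinear $u$, let $\|u\|_*$ be the maximum over $r\in[-1,1]$ of the Euclidean norm of the coefficients of $\xi\mapsto u(r\mathbf 1+\xi)$. Orthogonality gives $\mathbb E_{\mu_r}u^2\le\|u\|_*^2$.

**Lemma 4.1 (Boolean Core; proof in Appendix B.2).** *Let $g$ be $\eta$-extreme of degree at most four, with $\eta$ small enough. Rounding its Fourier coefficients to the nearest multiples of $1/8$ gives a $\pm1$-valued function $B$ of at most $32$ variables, with $\mathbb E_\mu B=0$. Write $a$ for these variables and $y$ for the others, and set*

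$$u_a(y)=1-B(a)g(a,y),\qquad A_t(x)=\Pr_\mu\big(B(a)=t,\ u_a(y)>x\big).$$

*Then $\|u_a\|_*=o(1)$ for every $a$, and*

$$A_s(2\eta)\le A_{-s}(1), \tag{2}$$

*with strict inequality if $s=+1$.*

In words, $g$ has two clusters near $\pm1$, and $u_a$ measures movement toward the opposite cluster. The median lies in the cluster that loses less mass.

### 4.2 Depth Three

At depth three,

$$g(a,y)=c_a+\langle\ell_a,y\rangle+y^\top Qy,$$

where $Q$ is symmetric with zero diagonal. **Both clusters share the same $Q$**, so a large value of either sign moves one of them inward. It is thus enough to approximately maximize $|v^\top Qv|$, which Grothendieck's inequality permits. Define

$$K_R=\{v:\|v\|_\infty\le1,\ \|v\|_2^2\le R\},\qquad W_t(v)=\max_{a:B(a)=t}|\langle\ell_a,v\rangle|-t\,v^\top Qv.$$

**Algorithm 1** Sign of the Median at Depth Three

**Require:** A quadratic $g$ and its core $B$. The threshold $\theta>0$ is an absolute constant.

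1. **for** $R=1,\dots,n$ **do**
2. &emsp;Find constant-factor maximizers over $K_R$ of $|v^\top Qv|$ and of each $\langle\ell_a,v\rangle$.
3. &emsp;**if** one of them has $W_t(v)\ge\theta$ for some $t\in\{\pm1\}$ **then return** $-t$.
4. **return** $-1$.

**Theorem 4.2 (proof in Appendix B.3).** *For suitable constants $\theta,\eta>0$, Algorithm 1 runs in deterministic polynomial time and returns $s$ on every $\eta$-extreme quadratic.*

### 4.3 Depths Four and Five

An NP oracle can approximate the masses $A_\pm(1)$, but approximation cannot resolve a near tie. The next lemma rules out near ties: a small quartic cannot reach large values without placing mass on intermediate ones.

**Lemma 4.3 (No Gaps in Quartic Tails; proof in Appendix B.4).** *Let $u$ have degree at most four in $n$ variables. If $\|u\|_*$ is below an absolute constant, then*

$$\Pr_\mu(1/2<u\le1)\ \ge\ \frac{\Pr_\mu(u>1)}{n+1}.$$

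The construction behind Theorem 3.2 shows that the lemma fails at degree five.

**Theorem 4.4 (proof in Appendix B.4).** *For a constant $\eta>0$, a randomized polynomial-time algorithm with an NP oracle returns $s$, with probability at least $2/3$, on every $\eta$-extreme polynomial of degree at most four.*

Theorems 3.1, 3.2, 4.2 and 4.4, with the reduction in Appendix B.1, prove Theorem 1.1.

## LIMITATIONS AND FUTURE WORK

Our hard instances have two almost equally likely clusters. When the distribution has appreciable mass just above and below its median, sampling locates it well. The constant $c$ is very small, so our algorithms mark complexity thresholds and are not practical estimators. The best constant at depth three remains open; unless P = NP, it lies in $[1-2/\pi,1)$. We also leave open whether errors much smaller than $\sigma$ are #P-hard at depths three through five.

## A HARDNESS PROOFS

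A *block* of size $N$ uses $2N$ new players with indicators $x_j,x_j'\in\{0,1\}$. Its value is $w=N^{-1}\sum_j(x_j-x_j')$. Under each $\mu_r$, the summands are independent, symmetric and bounded by one. Hence, under $\mu$,

$$\mathbb Ew^4\le3/N^2,\qquad \mathbb Ew^8\le105/N^4,\qquad \Pr(|w|>x)\le2e^{-Nx^2/2}. \tag{3}$$

A fixed pattern on $k$ players, with $j$ of them present, has probability $j!(k-j)!/(k+1)!\ge4^{-k}$.

### A.1 Proof of Theorem 3.1

Let $q$ be a quadratic form in $k$ variables whose coefficients have polynomially bounded absolute sum $L$. For $\lambda\in(0,1)$, consider distinguishing two cases:

- **Yes:** $q(w^*)\ge1$ for some $w^*\in\{\pm1\}^k$.
- **No:** $q\le\lambda$ on $[-1,1]^k$.

**From forms to medians.** Fix $\delta>0$. Take a player with sign $z$ and blocks $w=(w_1,\dots,w_k)$ of size $N=\lceil8(L+1)/\delta\rceil$. Take one more block $w_0$ of polynomial size $N_0\ge N$ with $2e^{-\delta N_0/4}<4^{-(1+2kN)}$. Define

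$$g=z+(1-z)q(w)-2w_0^2,$$

which has degree three. If $q$ is positive semidefinite, use instead the quadratic

$$g=z+2q(w)-2w_0^2.$$

In both cases (3) gives $\|g-z\|_2\le\delta$, so $\sigma\le1+\delta$.

In the Yes case, $g\ge1-2w_0^2$ whenever $z=1$, and also when $z=-1$ and $w=w^*$. Therefore

$$\Pr(g\ge1-\delta)\ge\tfrac12+4^{-(1+2kN)}-2e^{-\delta N_0/4}>\tfrac12,$$

and every median is at least $1-\delta$.

In the No case, $g\le-1+2\lambda$ whenever $z=-1$. The same holds on the nonempty event $z=1$, $w=0$, $w_0=1$. So every median is at most $-1+2\lambda$.

For small $\delta$, error $(1-\lambda-\epsilon/2)\sigma$ thus separates the cases.

**Depth three.** For positive semidefinite $q$, it is NP-hard to distinguish $\max_{\{\pm1\}^k}q\ge1$ from $\max_{\{\pm1\}^k}q\le2/\pi+\epsilon/2$ (Briët et al., 2017). By convexity, the maximum over the box is the same. The trace of $q$ is its average over the vertices, so we may assume it is at most one. Then $L\le k$, and the reduction applies.

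**Depth four.** We need the promise problem to be hard for arbitrarily small $\lambda$. For every $\beta>0$ there is a finite alphabet $\Sigma$ for which the following is NP-hard (Arora et al., 1998; Raz, 1998). Given a bipartite graph with a relation $R_{uv}\subseteq\Sigma^2$ on each edge, decide whether some labeling satisfies every edge or no labeling satisfies more than a $\beta$ fraction.

Give each vertex $v$ variables $w_v(y)\in[-1,1]$, for $y\in\{\pm1\}^\Sigma$. Set

$$x_{v,a}=\mathbb E_y[w_v(y)y_a],\qquad \rho_v=\Big(\sum_y\big(w_v(y)-\langle x_v,y\rangle\big)^2\Big)^{1/2},$$

$$q=\mathbb E_{uv}\Big[\sum_{(a,b)\in R_{uv}}x_{u,a}x_{v,b}-(1+1/\beta)(\rho_u^2+\rho_v^2)\Big],$$

with both expectations uniform. Here $L$ depends only on $\beta$. A satisfying labeling $(a_v)$ gives $q=1$ at $w_v(y)=y_{a_v}$.

For soundness, evaluating at $y=\operatorname{sign}(x_v)$ gives $\|x_v\|_1\le1+\rho_v$. Thus $p_v=|x_v|/(1+\rho_v)$ has total mass at most one, and

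$$\sum_{R_{uv}}x_{u,a}x_{v,b}\le\sum_{R_{uv}}p_{u,a}p_{v,b}+\rho_u+\rho_v+\rho_u\rho_v.$$

Drawing labels independently according to the $p_v$ shows that the first sum on the right averages to at most $\beta$. Since $\rho_u\rho_v\le\rho_u^2+\rho_v^2$ and $\rho-\rho^2/\beta\le\beta/4$, we get $q\le2\beta$. Take $\beta=\epsilon/4$. □

### A.2 Proofs of Theorem 3.2 and Corollary 3.3

Deciding whether a circuit accepts more than half of its inputs is #P-hard under Turing reductions. We may exclude ties. If a circuit accepts $X$ of $2^j$ inputs, two more input bits and $O(j)$ gates give one that accepts $2X+2^j-1$ of $2^{j+2}$ inputs. This count is odd, and it is a majority exactly when $X>2^{j-1}$.

**Construction.** Let the circuit have $k$ wires and use AND and NOT gates. Give wire $j$ two players with indicators $x_j,x_j'$. Let $P$ be the sum of the following penalties:

- $(x_j+x_j'-1)^2$ for each wire;
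- $(x+x''-1)^2$ for each NOT gate with input $x$ and output $x''$;
- $xy-2xt-2yt+3t$ for each AND gate with inputs $x,y$ and output $t$ (Rosenberg, 1975).

Gate penalties use the unprimed indicator of each wire. Then $P$ is quadratic with values in $\{0,\dots,4k\}$. Its zeros correspond bijectively to circuit inputs, and each has exactly $k$ wire players present. Let $o=2x_{\mathrm{out}}-1$.

Add $D-1$ selector players. The number present is uniform on $\{0,\dots,D-1\}$. Let $z=-1$ if this number is below $\tau D$, and $z=1$ otherwise, so $\Pr(z=-1)=\tau$. Put

$$V=P+\frac{1+zo}{2}+\mathbf 1[\text{the selectors are neither all present nor all absent}].$$

Finally, add a block $w$ of size $N$ and define

$$g=z+2w^4\big(N(z-w)-z\big)+2w^2zV.$$

Any function of the selectors has degree at most $D-1$. So $zV$ has degree at most $D+1$, and $g$ has degree at most $D+3$. The game has depth $D+4$.

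**The gap.** Multiplying by $z$ gives

$$zg=1+2w^4\big(N(1-zw)-1\big)+2w^2V.$$

Both $N(1-zw)$ and $V$ are nonnegative integers. If $zw<1$, then $zg\ge1$. If $zw=1$, then $zg=2V-1$. Hence $zg\ge1$ except when $zw=1$ and $V=0$, where $zg=-1$. In particular, $|g|\ge1$ everywhere.

Each circuit input gives exactly one exceptional coalition, on which $g=-z=o$. Its size is $k+N$ or $k+N+D-1$. These sizes sum to $n$, so all exceptional coalitions have the same probability $p\ge4^{-n}$. Therefore

$$\Pr(g\le-1)=\tau-p\,(\#\text{accepted}-\#\text{rejected}). \tag{4}$$

Every $\tau$-quantile is at least $1$ if most inputs are accepted, and at most $-1$ otherwise.

**The variance.** By (3),

$$\|g-z\|_2\le4N\frac{\sqrt{105}}{N^2}+2(4k+2)\frac{\sqrt3}{N}=O(k/N).$$

The standard deviation of $z$ is $2\sqrt{\tau(1-\tau)}$. For some $N=O_{\epsilon,\tau}(k)$, the permitted error is therefore below one. The sign of the estimate decides the majority, proving Theorem 3.2.

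For Corollary 3.3, take $\gamma=4^{-n}/2=2^{-O(k)}$. By (4), the sign is still correct for every level within $\gamma$ of $1/2$. A formula $\psi$ is satisfiable exactly when $x_0\vee\psi$ accepts a majority, where $x_0$ is a new variable. The assumed algorithm would thus solve 3-SAT instances of size $k$ in time $2^{o(k)}$, contradicting the hypothesis (Impagliazzo et al., 2001). □

## B ALGORITHM PROOFS

In this appendix, $c$ and $C$ denote positive absolute constants that may change between lines. We write $\|\cdot\|_{k,r}$ for the $L^k(\mu_r)$ norm.

### B.1 Depth Two and the Sign Reduction

**Proof of Proposition 2.1.** For $g=c_0+\sum_jc_jx_j$ in indicator variables, conditioning on $r$ gives $\sigma^2=\frac16\sum_jc_j^2+\frac1{12}(\sum_jc_j)^2$. So $|c_j|\le\sqrt6\,\sigma$. If $\sigma>0$, round each $c_j$ to a multiple of a rational step between $\epsilon\sigma/(2d)$ and $\epsilon\sigma/d$. Every value of $g$, and hence the quantile, moves by at most $\epsilon\sigma$. The rounded sum takes $O(d^2/\epsilon)$ values, and dynamic programming over size and sum gives its exact distribution. □

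**From signs to estimates.** If $\sigma=0$, return $\phi$. Otherwise choose a rational $\tilde\sigma\in[\sigma,(1+\eta/4)\sigma]$ and run the sign algorithm on $(g-\phi)/\tilde\sigma$. Call its output $\hat s$, taking $\hat s=-1$ if rounding does not produce a core as in Lemma 4.1. Return $\phi+\hat s\eta\tilde\sigma/4$.

If the normalized input is $\eta$-extreme, this moves toward the median, and (1) bounds the error by $(1-\eta/4)\sigma$. Otherwise the error is at most $(1-3\eta/4)\tilde\sigma\le(1-\eta/2)\sigma$.

### B.2 Proof of Lemma 4.1

We use three standard facts.

- **(F1)** A polynomial of degree at most $16$ that is nonnegative on $[-1,1]$ is bounded there by $C$ times its integral over $[-1/2,1/2]$. This is equivalence of norms in finite dimension.
- **(F2)** For independent signs with means in $[-3/4,3/4]$, a polynomial $u$ of degree at most four satisfies $\|u\|_6\le C\|u\|_2$ and $\Pr(u\ge\mathbb Eu)\ge c$ (O'Donnell, 2014, Chapter 10).
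- **(F3)** Under $\mu_0$, a $\pm1$-valued function within $L^2$ distance $\delta$ of a quartic is within $C\delta$ of a $\pm1$-valued function of degree at most four (Kindler & Safra, 2002; Keller & Klein, 2020). Such a function depends on at most $32$ variables and has Fourier coefficients in $\frac18\mathbb Z$ (O'Donnell, 2014, Chapters 1 and 3).

Since $g$ has mean zero, $\mathbb E|g|=2\mathbb Eg_+=2\mathbb Eg_-\ge|m|$. Hence $\mathbb E_\mu(|g|-1)^2\le2\eta$.

The $\mu_r$-expectation of a degree-$k$ function is a polynomial in $r$ of degree at most $k$. So (F1) gives $\|g\|_{2,r}\le C$ for all $r$. For $|r|\le1/2$, Cauchy–Schwarz and (F2) give

$$\|g^2-1\|_{2,r}^2\le\big\||g|-1\big\|_{2,r}\,\big\||g|+1\big\|_{6,r}^3\le C\big\||g|-1\big\|_{2,r}.$$

Integrating and applying (F1) yields $\|g^2-1\|_{2,r}=o(1)$ for all $r$.

At $r=0$, apply (F3) to $\operatorname{sign}(g)$. This gives $B$ with $\|g-B\|_{2,0}=o(1)$, and Parseval's identity shows that rounding recovers $B$.

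Let $E=g-B$, so $2BE=g^2-1-E^2$. By (F2),

$$2\|E\|_{2,r}\le o(1)+C\|E\|_{2,r}^2\qquad(|r|\le1/2).$$

Thus $\|E\|_{2,r}$ is either $o(1)$ or at least $1/C$. By continuity from $r=0$, it is $o(1)$ throughout this interval.

On the same interval each $a$ has probability at least $4^{-32}$, and $u_a=-B(a)E(a,\cdot)$. So the squared coefficient norm of $u_a(r\mathbf1+\xi)$ is at most $(4/3)^4\|u_a\|_{2,r}^2=o(1)$. This squared norm is a polynomial in $r$ of degree at most eight, so (F1) gives $\|u_a\|_*=o(1)$.

It follows that $\mathbb E_\mu B=-\mathbb E_\mu E=o(1)$. Characters of degree at most four have $\mu$-mean $0$, $1$, $1/3$ or $1/5$. Hence $\mathbb E_\mu B\in\frac1{120}\mathbb Z$, and it vanishes.

Finally, $\Pr(sg<1-2\eta)\le1/2=\Pr(B=-s)$. The inequality is strict if $s=+1$, because $m$ is the smallest median. Subtracting the probability of the intersection of these two events gives

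$$A_s(2\eta)\le\Pr(B=-s,\ sg\ge1-2\eta)\le A_{-s}(1).\qquad\square$$

### B.3 Proof of Theorem 4.2

**Finding the candidates.** The linear maximizations are convex programs. For the quadratic one, solve the semidefinite program

$$\max\sum_{j,k}Q_{jk}\langle U_j,U_k'\rangle\quad\text{subject to}\quad\|U_j\|^2,\|U_j'\|^2\le\lambda_j\le1,\quad\sum_j\lambda_j\le R.$$

Its value is at least $\max_{K_R}|v^\top Qv|$. For any matrix, the deterministic algorithm of Alon & Naor (2006) finds sign vectors whose bilinear value is a constant fraction of the optimum over unit vectors. Apply it to $(\sqrt{\lambda_j\lambda_k}\,Q_{jk})$ and rescale. This gives $v,v'\in K_R$ with $v^\top Qv'$ at least a constant fraction of the program's value.

By polarization, the quadratic form has absolute value at least $v^\top Qv'/2$ at one of $(v\pm v')/2$. The optimum is at least $\max_{j,k}|Q_{jk}|$, so polynomially many bits of precision suffice.

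**Shifting a sample.** Suppose $B(a)=s$ and some map $y\mapsto v(y)\in K_R$ satisfies

$$\Pr_{y\sim\mu}\big(u_a(y/2+v(y)/4)>2\eta\big)\ge\beta. \tag{5}$$

We claim that $A_s(2\eta)\ge c\beta^2e^{-R/12}$.

Given $y$, draw independent signs $y'$ with mean vector $y/2+v(y)/4$ under a law $P_1$, and with mean vector $y/2$ under $P_0$. By multilinearity and (F2), the event $\mathcal E=\{u_a(y')>2\eta\}$ has $P_1(\mathcal E)\ge c\beta$. Also,

$$\mathbb E_{P_0}\Big(\frac{dP_1}{dP_0}\Big)^2=\mathbb E_y\prod_j\Big(1+\frac{v_j(y)^2}{12}\Big)\le e^{R/12}.$$

Cauchy–Schwarz gives $P_0(\mathcal E)\ge c\beta^2e^{-R/12}$. Under $P_0$, the law of $y'$ is the average of $\mu_r$ over $|r|\le1/2$. Hence $A_s(2\eta)\ge\frac12 4^{-32}P_0(\mathcal E)$, proving the claim.

Let $\alpha=A_{-s}(1)$, which is $o(1)$ by Markov's inequality. Set $R_0=\lceil\log(1/\alpha)\rceil$ if $\alpha>0$, and $R_0=n$ otherwise. The claim and (2) show that **for fixed $\beta>0$ and small $\eta$, (5) is impossible with $R=R_0$**.

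We will use the expansion

$$u_a(y/2+v/4)=u_a(y/2)-s\Big(\frac{\langle\ell_a,v\rangle}{4}+\frac{v^\top Qy}{4}+\frac{v^\top Qv}{16}\Big). \tag{6}$$

The first term equals $\mathbb E_{P_0}[u_a(y')\mid y]$, so its $L^2(\mu)$ norm is $o(1)$.

**Claim 1.** *For fixed $\theta>0$ and small $\eta$, we have $W_s<\theta$ on $K_{R_0}$.*

Suppose $W_s(v)\ge\theta$, attained at $a$. Replacing $v$ by $-v$ if needed, assume $s\langle\ell_a,v\rangle\le0$. The terms of (6) that do not involve $y$ then total at least $\theta/16$. Since $\mu$ is symmetric, $s\,v^\top Qy\le0$ with probability at least $1/2$. So (5) holds with $\beta=1/3$, a contradiction.

**Claim 2.** *Let $M$ be the largest value of $|v^\top Qv|$ or $|\langle\ell_a,v\rangle|$ over $v\in K_{R_0}$ and all $a$. If $\alpha>0$ and $\eta$ is small, then $M\ge c_1$ for an absolute constant $c_1>0$.*

Write $R=R_0$ and define the seminorm $\Gamma(x)=\max_{v\in K_R}v^\top Qx$. Let $\zeta,\zeta'$ be independent uniform sign vectors, and let $\xi=y-r\mathbf1$ for $y\sim\mu_r$. We use the following inequalities, where $F$ is any seminorm.

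- Symmetrization and contraction give $\|F(\xi)\|_k\le2\|F(\zeta)\|_k$ for $k\ge1$.
- Decoupling gives $\|\xi^\top Q\xi\|_R\le4\|\xi'^\top Q\xi\|_R$ for an independent copy $\xi'$ (Vershynin, 2018, Chapter 6).
- $\|F(\zeta)\|_R\le C\big(\mathbb EF(\zeta)+\max_{K_R}F\big)$ (Dilworth & Montgomery-Smith, 1993). In particular, $\|\langle x,\zeta\rangle\|_R\le C\max_{v\in K_R}\langle x,v\rangle$.
- Kahane's inequality gives $\|F(\zeta)\|_2\le C\,\mathbb EF(\zeta)$.

Since $\Pr_\mu(u_a(y)>1)\ge\alpha\ge e^{-R}$, some $a$ and $r$ satisfy $\|u_a\|_{R,r}\ge1/e$. For this pair,

$$u_a(y)=u_a(r\mathbf1)-B(a)\big(\langle\ell_a+2rQ\mathbf1,\xi\rangle+\xi^\top Q\xi\big).$$

The constant term is $o(1)$, and the linear term has $L^R$ norm at most $C(M+\Gamma(\mathbf1))$. Polarization gives $\max_{K_R}\Gamma\le2M$, so

$$\|\xi^\top Q\xi\|_R\le16\|\zeta'^\top Q\zeta\|_R\le C\|\Gamma(\zeta)\|_R\le C\big(\mathbb E\Gamma(\zeta)+M\big).$$

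Thus $M+G\ge c_2$ for an absolute $c_2>0$, where $G=\Gamma(\mathbf1)+\mathbb E\Gamma(\zeta)$.

We next show that $\Gamma(y)$ is often comparable to $G$. For every $r$, Jensen's inequality gives $\mathbb E_{\mu_r}\Gamma\ge|r|\Gamma(\mathbf1)$. For an independent copy $y'$ of $y$, it also gives

$$2\,\mathbb E_{\mu_r}\Gamma\ge\mathbb E\Gamma(y-y')\ge(1-r^2)\,\mathbb E\Gamma(\zeta).$$

Averaging over $r$ yields $\mathbb E_\mu\Gamma\ge G/5$. Symmetrization and Kahane's inequality give $\mathbb E_\mu\Gamma^2\le CG^2$. By Paley–Zygmund, $\Pr_\mu(\Gamma\ge G/10)\ge c$.

Suppose $M<c_1:=c_2/100$, so $G\ge c_2/2$. Choose $v(y)\in K_R$ with $-s\,v(y)^\top Qy=\Gamma(y)$, and any $a$ with $B(a)=s$. With probability at least $c-o(1)$, expression (6) is at least

$$c_2/80-5M/16-o(1)>2\eta.$$

This gives (5) with a fixed $\beta$, a contradiction.

**Correctness.** Suppose $\alpha>0$. The sets $K_R$ are equal for $R\ge n$. By Claim 2, round $\min(R_0,n)$ has a candidate with $|v^\top Qv|$ or some $|\langle\ell_a,v\rangle|$ at least an absolute constant. Call this constant $2\theta$. Since

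$$\max_tW_t(v)\ge|v^\top Qv|,\qquad W_+(v)+W_-(v)\ge\max_a|\langle\ell_a,v\rangle|,$$

the algorithm stops by that round. By Claim 1 it stops with $t=-s$, and so returns $s$.

If $\alpha=0$, strictness in (2) forces $s=-1$. Claim 1 then covers every round, so either return statement gives $-1$. □

### B.4 Proofs of Lemma 4.3 and Theorem 4.4

**Proof of Lemma 4.3.** Let $\delta=\|u\|_*$ and $H=(u-1/2)_+$. We may assume $H\ne0$. Choose $r$ to maximize $\|H\|_{2,r}$, and write $\|H\|$ for this maximum. Since $|u(\pm\mathbf1)|\le\delta$, we have $|r|<1$. Let $S=\{H>0\}$ and $\beta=\mu_r(S)$. It suffices to prove

$$\|H\|^2\le\beta/8. \tag{7}$$

Indeed, Markov's inequality and the choice of $r$ then bound both $\mu(u>1)$ and $\mu_r(u>1)$ by $\beta/2$. So $\mu_r(1/2<u\le1)\ge\beta/2$. The lemma follows because $\mu\ge\mu_r/(n+1)$ pointwise.

*Moments.* Put $\xi=y-r\mathbf1$, $p=(1-|r|)/2$ and $\kappa=1/\log(e/p)$. For an independent copy $y'$ and even $k\ge2$,

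$$\mathbb E(y_j-y_j')^k\le2^{k+1}p\le(C\kappa k)^{k/2}.$$

So an even moment of a multilinear polynomial can only increase when we replace $\xi_j$ first by $y_j-y_j'$, and then by a centered Gaussian of variance $C\kappa$. Make this replacement in every coordinate and apply Gaussian hypercontractivity. For even $\nu$, a multilinear $P$ of degree $k\le4$ and coefficient norm $O(\delta)$ then satisfies

$$\|P(\xi)\|_\nu\le C\delta(1+\kappa\nu)^{k/2}.$$

Take an even $\nu$ between $\log(1/\beta)+2$ and $\log(1/\beta)+4$, and set $\Lambda=\kappa\nu$. Hölder's inequality gives

$$\|P(\xi)\mathbf 1_S\|_2\le C\delta(1+\Lambda)^{k/2}\sqrt\beta. \tag{8}$$

Applied to $u$, which exceeds $1/2$ on $S$, this gives $1/2\le C\delta(1+\Lambda)^2$. Hence $\Lambda\to\infty$ as $\delta\to0$. Since $\kappa\le1$, we may assume $\kappa\log(1/\beta)\ge\Lambda/2$.

*A lower bound.* Let $\mathcal L=\sum_j(I-\mathbb E_j)$, where $\mathbb E_j$ averages coordinate $j$ under $\mu_r$. Since $H$ is a nondecreasing $1$-Lipschitz function of $u$,

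$$\mathbb E[H\,\mathcal Lu]=\sum_j\mathbb E\operatorname{Cov}_j(H,u)\ge\sum_j\mathbb E\operatorname{Var}_jH.$$

The log-Sobolev inequality for biased bits bounds the last sum below by $c\kappa\,\mathbb E[H^2\log(H^2/\|H\|^2)]$ (Diaconis & Saloff-Coste, 1996). By Jensen's inequality, this expectation is at least $\|H\|^2\log(1/\beta)$. Therefore

$$\mathbb E[H\,\mathcal Lu]\ge c\Lambda\|H\|^2. \tag{9}$$

*An upper bound.* Write $u=\sum_{k=0}^4u_k(\xi)$ in homogeneous parts. Then

$$\mathcal Lu=\sum_kku_k=3u+u_4-3u_0-2u_1-u_2.$$

The top part $u_4$ does not depend on the center of expansion. So $u(\xi/2)+u(-\xi/2)$ equals $u_4(\xi)/8$ plus terms of degree zero and two. Consequently,

$$\mathcal Lu(y)=3u(y)+8u(\xi/2)+8u(-\xi/2)+P(\xi), \tag{10}$$

where $P$ has degree at most two and coefficient norm $O(\delta)$. The positive weights in (10) are what degree four provides.

Given $y$, draw independent signs $y^\pm$ with mean vector $\pm\xi/2\in[-1,1]^n$. Each of $y^\pm$ has law $\mu_0$, and $u(\pm\xi/2)=\mathbb E[u(y^\pm)\mid y]$. Using $u\le H+1/2$, Cauchy–Schwarz and $\|H\|_{2,0}\le\|H\|$, we obtain

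$$\mathbb E[H(y)\,u(\pm\xi/2)]\le\|H\|^2+\tfrac12\sqrt\beta\,\|H\|.$$

The same bound holds for $\mathbb E[Hu]$. With (8) and (10), this gives

$$\mathbb E[H\,\mathcal Lu]\le19\|H\|^2+(10+C\delta\Lambda)\sqrt\beta\,\|H\|.$$

Comparing with (9),

$$\frac{\|H\|}{\sqrt\beta}\le\frac{10+C\delta\Lambda}{c\Lambda-19}.$$

The right side tends to zero with $\delta$, which proves (7). □

**Proof of Theorem 4.4.** Compute $B$ as in Lemma 4.1. Under $\mu$, a sign takes each value with probability at least $1/d$, conditionally on any set of the other signs. Hence $\Pr(a\mid y)\ge d^{-32}$. Apply Lemma 4.3 to each $u_a$ with $B(a)=s$, sum over $a$, and use (2):

$$A_{-s}(1)\ge A_s(1/2)\ge(1+d^{-33})A_s(1).$$

Each number $d!\,A_t(1)$ counts the orderings of the players that pass a polynomial-time test. With an NP oracle, such counts can be approximated to any inverse-polynomial relative error in randomized polynomial time (Stockmeyer, 1985).

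Compute estimates $\hat A_\pm$ of $A_\pm(1)$ within a factor $(1+d^{-33})^{1/3}$. Return $+1$ if $\hat A_->\hat A_+$, and $-1$ otherwise. If $s=+1$, then $A_-(1)>0$ by strictness in (2), so $\hat A_->\hat A_+$. If $s=-1$, then $\hat A_-\le\hat A_+$. □
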